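\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Beating the Branching Factor Bound for Workflow Satisfiability with Narrow or Pattern-Independent Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\IEEEtitleabstractindextext{%
\begin{abstract}
The workflow satisfiability problem (WSP) asks for an assignment of authorised users to the $k$ steps of a workflow that meets a set of constraints. Karapetyan and Gutin (2021) solve it in time $\cO^*(m^{\ell}2^{k\log k})$ when $\ell$ constraints have branching factor at most $m$ and the others have branching factor~1, given authorisation families that witness these factors.

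We improve the bound to $\cO^*(m^{\eps\ell}2^{k\log k})$, for every fixed $\eps>0$, when the families are \emph{narrow}. This covers families that restrict a bounded number of steps, constraints that name a bounded number of users, and cardinality constraints of any scope. Each constraint that is not narrow costs a factor $m$, as before. The algorithm is deterministic and calls the recent subexponential algorithms for tensor contraction. The degree of its polynomial factor depends on $\eps$.

For constraint types that are unions of boundedly many boxes, we determine exactly when the exponent $\eps\ell$ is attainable, assuming that finding $q$-cliques needs time $v^{\Omega(q)}$ in $v$-vertex graphs. A bound $m^{(1-\delta)\ell}$ for all constraints would give hyperclique algorithms whose savings do not depend on the uniformity. Finally, if the authorisations and the families of the constraints that are not user-independent do not depend on the pattern, we obtain time $\cO^*(2^{k\log k}+m^{\ell}2^{0.915k\log k})$ without assuming narrowness.
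\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\label{sec:intro}

An organisation that automates a business process has to decide who may carry out each of its steps. Its policy usually lists the users authorised for every step and adds rules that tie several steps together. Before the process is deployed, one wants to know whether the policy can be obeyed at all. This is the \textsc{Workflow Satisfiability Problem} (WSP).

\textbf{Example:}
An insurance claim is registered ($s_1$), assessed ($s_2$), approved ($s_3$) and paid ($s_4$). The policy has three rules:
\begin{enumerate}[(i)]
\item steps $s_2$ and $s_3$ go to different users;
\item if $s_2$ goes to a trainee, then $s_3$ goes to a senior officer;
\item steps $s_1$ and $s_4$ are carried out in the same one of three offices.
\end{enumerate}
Rule (i) is \emph{user-independent} (UI): renaming the users does not affect it. The other two rules are not UI, but each is a choice between a few ways of shortening the authorisation lists. For (ii), we either bar trainees from $s_2$ or reserve $s_3$ for senior officers. For (iii), we pick an office. Trying all $2\cdot3$ combinations leaves six instances with UI constraints only.

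The number of combinations grows exponentially with the number of rules. Observe, however, that each choice matters to only two steps. We will show that such choices need not be enumerated.

\subsection{WSP with non-UI constraints}

Wang and Li~\cite{WaLi10} proposed the number $k$ of steps as a parameter and proved that WSP is W[1]-hard. Cohen et al.~\cite{Cohen14} showed that it can be solved in time $\cO^*(2^{k\log k})$ if all constraints are UI, and Karapetyan et al.~\cite{KPGG19} gave a practical algorithm based on patterns and matchings. Crampton et al.~\cite{CI16} extended fixed-parameter tractability to class-independent constraints in hierarchical organisations.

Gutin and Karapetyan~\cite{GK20,KG21} treated arbitrary constraints. They defined the \emph{branching factor} of a constraint, which is the number of alternatives in a choice like those above. Their main theorem \cite[Theorem~1]{KG21} solves WSP in time
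\begin{equation}
\label{eq:old}
\cO^*(m^{\ell}\,2^{k\log k})
\end{equation}
if $\ell$ constraints have branching factor between 2 and $m$ and the rest have branching factor~1. We know of no later improvement of this theorem. Jonsson et al.~\cite{JLVW25} study a related model, in which a constraint applies a fixed relation to attributes of the chosen values. They classify its parametrised complexity for several kinds of attributes.

\subsection{Recent exponential-time algorithms}

In October 2026, preprints of OpenAI~\cite{OpenAI26} and Anthropic~\cite{Anthropic26} refuted the Exponential Time Hypothesis by contracting sparse tensor networks in subexponential time. Gaspers~\cite{Gaspers26} proved a general form of this result, with a formal proof in Lean. It has been used for set cover and Hamiltonicity~\cite{KKN26} and for undirected paths~\cite{ALSX26}. The known lower bounds for WSP with UI constraints~\cite{Cohen14,GW16} assume the refuted hypothesis or its strong version, and we use neither. The Hyperclique Hypothesis has also been refuted~\cite{ALPPW26,Fischer26}, so we state our lower bounds as explicit implications.

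\subsection{This work}

We measure a family of alternatives by its \emph{spread}. Roughly, this is the number of bits needed to tell every step, separately, which list it receives under the chosen alternative. A constraint is \emph{narrow} if its spread is $\cO(\log m)$. As in~\cite{KG21}, the families are supplied with the instance. The main contributions are as follows:
\begin{itemize}
\item For every fixed $\eps>0$, WSP with narrow constraints can be solved in time $\cO^*(m^{\eps\ell}2^{k\log k})$. If $\ell_0$ constraints are not narrow, the exponent of $m$ is $\ell_0+\eps(\ell-\ell_0)$ (Theorem~\ref{th:main}).

\item Every constraint type considered in~\cite{KG21} is narrow, apart from Wang--Li constraints with large scopes. For the two classes of `small' constraints in \cite[Theorem~2]{KG21}, we bound the number of steps or users involved by a constant, as is done there (Section~\ref{sec:practical}).

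\item If the authorisations and the families of the non-UI constraints do not depend on the pattern, as is the case for Wang--Li constraints, then time $\cO^*(2^{k\log k}+m^\ell2^{0.915k\log k})$ suffices (Theorem~\ref{th:mm}).

\item Replacing $m^\ell$ by $m^{(1-\delta)\ell}$ for all Wang--Li constraints would give algorithms for large hypercliques with the same relative saving $\delta/2$ for every uniformity (Theorem~\ref{th:wl}). For constraint types that are unions of boundedly many boxes, we find the exact boundary of the exponent $\eps\ell$, under a hardness assumption on cliques (Theorem~\ref{th:dichotomy}).
\end{itemize}
We do not improve~(\ref{eq:old}) for completely arbitrary constraints; the last item describes the obstacle.

The speed-up in Theorem~\ref{th:main} comes from the contraction theorem, which we use as a black box. That theorem needs a network in which every node sees a small part of the data. In WSP, however, one step may occur in all the constraints, one constraint may involve all the steps, and the users of different blocks of a pattern must be distinct. Our contribution is a reduction that removes these three difficulties. Its compression step is arithmetic coding~\cite{CT06}. Shortening a network by encoding only its active wires, a related idea, appears in~\cite{ALSX26}.

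\section{Parametrised algorithms and tensor contraction}
\label{sec:tools}

Logarithms are binary, and $[t]=\{1,\dots,t\}$. An algorithm is \emph{fixed-parameter tractable} (FPT) if it runs in time $f(k)N^{\cO(1)}$ for a computable function $f$, where $N$ is the input size. The notation $\cO^*$ hides factors polynomial in $N$. The problem $q$-\textsc{Clique} asks whether a graph on $v$ vertices has $q$ pairwise adjacent vertices; it is W[1]-complete with parameter $q$~\cite{Cygan15}. In an $h$-uniform hypergraph, a $q$-clique is a set of $q$ vertices all of whose $h$-subsets are edges.

For $a>0$ and $x\ge0$, let
\[
\phi_a(x)=\frac{x}{\sqrt{\log(2+x/a)}}.
\]
This function is non-decreasing in $a$. It is increasing in $x$, because its logarithmic derivative is $1/x-1/\bigl(2(2a+x)\ln(2+x/a)\bigr)>0$.

A \emph{network} over a commutative ring consists of variables with finite domains and of ring-valued functions, called \emph{tests}, each reading some of the variables. Its \emph{value} is the sum, over all assignments, of the product of the tests. The \emph{width} of a test is the sum of the logarithms of the domain sizes of its variables. In our networks every variable has at least two values and is read by a test, and every test reads a variable.

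\begin{theorem}[Gaspers {\cite[Theorem~27]{Gaspers26}}, extending \cite{OpenAI26,Anthropic26}]
\label{th:contract}
If the widths of the tests are at most $B$ and sum to $L$, then the value of the network can be computed deterministically with $2^{\cO(\phi_B(L))}$ operations. An operation is a ring operation, an evaluation of a test, or a step of a random-access machine.
\end{theorem}

\begin{remark}
\label{rem:search}
Suppose that the tests take values 0 and 1 and can be evaluated in time $N^{\cO(1)}$, and that $L\le N^{\cO(1)}$. Over the integers modulo $2^{\lceil L\rceil+1}$, the value is the number of assignments passing all tests. So we can decide in time $2^{\cO(\phi_B(L))}N^{\cO(1)}$ whether there is one. We can also find one, by fixing its bits in turn inside the tests.
\end{remark}

We will also use two classical bounds for Boolean matrix products. A $D\times\lfloor D^{0.17}\rfloor$ matrix can be multiplied by a $\lfloor D^{0.17}\rfloor\times D$ matrix in time $D^2(\log D)^{\cO(1)}$ (Coppersmith~\cite{Cop82}; see also~\cite{Wil18}). Two $D\times D$ matrices can be multiplied in time $\cO(D^{2.38})$~\cite{CW90}.

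\section{WSP and constraint branching}
\label{sec:wsp}

We follow the terminology of~\cite{KG21}. Let $S$ be a set of $k\ge2$ steps and $U=[n]$ a set of users. A \emph{plan} is a map $\pi:S\to U$. A \emph{constraint} is a condition on the restriction of $\pi$ to a set of steps, called its \emph{scope}, and can be checked in polynomial time. An \emph{authorisation function} $A:S\to2^U$ \emph{authorises} $\pi$ if $\pi(s)\in A(s)$ for all $s$.

The \emph{pattern} of a plan is the partition of $S$ into \emph{blocks} of steps that share a user. A plan with pattern $p$ can be viewed as an injective map from $p$ to $U$. For such plans, only the lists $A(b)=\bigcap_{s\in b}A(s)$ with $b\in p$ matter. We therefore call a map from $p$ to $2^U$ a \emph{$p$-function}. A \emph{$p$-family} is a finite sequence of $p$-functions, possibly with repetitions. It authorises a plan with pattern $p$ if one of its members does.

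An instance $W=(S,U,\cA,C)$ of WSP with context-dependent authorisations (WSP-CDA) has a set $C$ of constraints and a $p$-family $\cA_p$ for each pattern $p$. A plan with pattern $p$ is \emph{valid} if $\cA_p$ authorises it and it satisfies all the constraints. We want to find a valid plan or report that there is none. Ordinary WSP is the case in which all $\cA_p$ come from a single authorisation function.

A $p$-family \emph{represents} a constraint $c$ if, among the plans with pattern $p$, it authorises exactly those that satisfy $c$. The \emph{branching factor} of $c$ is the least $m\ge1$ such that for each $p$ some $p$-family with at most $m$ members represents $c$. Whether a UI constraint holds depends only on the pattern, so its branching factor is~1.

The algorithm behind~(\ref{eq:old}) works with representing families and does not search for them. We make this explicit. Each $c\in C$ comes with representing families $F_{c,p}$, and the \emph{size} of $c$ is $\max_p|F_{c,p}|$. If smallest families are supplied, this is the branching factor. A bound $m\ge2$ on the sizes is part of the input. We assume that the input size $N$ is at least $k$, $n$, $|C|$, $m$ and every $|\cA_p|$. We also assume that $\cA_p$ and $F_{c,p}$ can be listed in time $N^{\cO(1)}$ when $p$ is given.

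\section{Handling narrow constraints}
\label{sec:narrow}

We define spread in Section~\ref{sec:spread}, bound it for practical constraints in Section~\ref{sec:practical}, and prove the main theorem in Section~\ref{sec:algorithm}.

\subsection{Spread of an authorisation family}
\label{sec:spread}

Let $F$ be a non-empty $p$-family. For a block $b$ and a list $L\subseteq U$, let $\rho_{F,b}(L)$ be the fraction of members $A$ of $F$ with $A(b)=L$. The \emph{weight} of a member $A$ at $b$ is $-\log\rho_{F,b}(A(b))$, which lies between 0 and $\log|F|$. The \emph{spread} of $F$ is
\[
\lambda(F)=\max_{A\in F}\sum_{b\in p}-\log\rho_{F,b}(A(b)).
\]
The number $2^{\lambda(F)}$ is rational and can be computed exactly in polynomial time. A family with one member has spread 0, and we give the empty family spread 0 as well.

The spread of a constraint is $\lambda(c)=\max_p\lambda(F_{c,p})$. We call $c$ \emph{$r$-narrow} if $\lambda(c)\le r\log m$. The words \emph{narrow} and \emph{wide} refer to a fixed constant $r$.

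For example, take rule (iii) of Section~\ref{sec:intro} and the pattern with four blocks. The family has three members. Each has weight $\log3$ at $\{s_1\}$ and at $\{s_4\}$, and weight 0 elsewhere. So the spread is $2\log3$.

\begin{proposition}
\label{pr:spread}
Let $F$ be a $p$-family with at most $m$ members.
\begin{enumerate}[(a)]
\item If the members agree outside a set of $r$ blocks, then $\lambda(F)\le r\log m$.
\item If there is a $p$-function $A^*$ from which each member differs on at most $r$ blocks, then $\lambda(F)\le5r\log m$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (a), the weights are at most $\log m$ on the $r$ blocks and are 0 elsewhere.

For (b), let $\delta_b$ be the fraction of members that differ from $A^*$ at $b$. Then $\sum_b\delta_b\le r$. Fix a member $A$. At most $3r$ blocks have $A(b)\ne A^*(b)$ or $\delta_b>1/2$, and together they contribute at most $3r\log m$. At any other block the weight is $-\log(1-\delta_b)\le2\delta_b$. The total is at most $3r\log m+2r\le5r\log m$.
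\end{proof}

\subsection{Spread of practical non-UI constraints}
\label{sec:practical}

We begin with the constraint types of~\cite{KG21} and the families given there.

\textbf{Constraints of size 1.} These have spread 0. They include all UI constraints and the Super-User At-Least constraints.

\textbf{Constraints on $t$ steps.} A family that restricts only these $t$ steps is $t$-narrow by Proposition~\ref{pr:spread}(a). Such a family always exists with at most $n^t$ members, one for each satisfying assignment of the scope. Assignment-Dependent Authorisations, such as rule (ii), have $t=2$ and size~2.

\textbf{Constraints on $t$ users.} Suppose that a constraint depends only on which steps go to each user of a set $U'$ of size $t$. The family of \cite[Lemma~2]{KG21} has at most $(k+1)^t$ members. Each member gives singletons from $U'$ to at most $t$ blocks and the list $U\setminus U'$ to the others. By Proposition~\ref{pr:spread}(b), the constraint is $5t$-narrow, although its scope may be all of $S$.

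\textbf{Wang--Li (WL) constraints.} Such a constraint has a scope $T$ and disjoint sets of users $U_1,\dots,U_d$, called departments. It requires all steps of $T$ to go to one department. Its family has one member for each department, and its spread is at most $|T|\log d$. So it is narrow if $|T|$ is bounded. We return to large scopes in Section~\ref{sec:wide}.

\medskip

The definition of branching factor allows a family to restrict steps outside the scope. The next result shows that this is of no help when there are enough users.

\begin{proposition}
\label{pr:scope}
Let $c$ have size at most $m$ and a scope of $t$ steps, and let $n\ge(m+1)k$. Then each family $F_{c,p}$ can be changed in polynomial time, without adding members, so that $c$ is $t$-narrow.
\end{proposition}
\begin{proof}
Call a block \emph{outer} if it misses the scope. Delete every member that gives some outer block a list of fewer than $k$ users. In the other members, replace the lists of the outer blocks by $U$. By Proposition~\ref{pr:spread}(a), it suffices to show that the new family represents $c$.

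Suppose that a modified member authorises a plan $\pi$ with pattern $p$. The original outer lists have at least $k$ users each. So we can greedily reassign the outer blocks to obtain a plan with pattern $p$ that the original member authorises. This plan satisfies $c$ and agrees with $\pi$ on the scope. Hence $\pi$ satisfies $c$.

Conversely, let $\pi$ have pattern $p$ and satisfy $c$. Choose one short outer list from each deleted member, and let $Z$ be their union. Since $n-|Z|\ge k$, we can reassign the outer blocks to users outside $Z$ and keep the pattern. The new plan satisfies $c$, so some member authorises it, and this member was not deleted. Its modified version authorises $\pi$.
\end{proof}

Spread can be small even when every alternative restricts many steps. A \emph{cardinality constraint} requires at least $h$ of the $t$ steps in a set $T$ to go to users from a set $X$, where $0<h<t$.

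\begin{proposition}
\label{pr:card}
A cardinality constraint has representing families with $\binom th$ members and spread at most $2\log\binom th$. So it is $2$-narrow when $m\ge\binom th$.
\end{proposition}
\begin{proof}
For each $h$-subset $H$ of $T$, take the $p$-function that gives $X$ to the blocks meeting $H$ and $U$ to the others. These functions represent the constraint. Fix $H$.

At most $h$ blocks meet $H$, and each of them meets at least an $h/t$ fraction of all $h$-subsets. Their total weight is at most $h\log(t/h)\le\log\binom th$.

A block that misses $H$ and has $\beta$ steps in $T$ misses a fraction $\prod_{i=0}^{\beta-1}\frac{t-h-i}{t-i}$ of all $h$-subsets. The factors are less than 1 and decrease with $i$, and the values of $\beta$ sum to at most $t-h$. So the product of these fractions is at least $\prod_{i=0}^{t-h-1}\frac{t-h-i}{t-i}=1/\binom th$. Hence these blocks also have total weight at most $\log\binom th$.
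\end{proof}

\subsection{Absorption of narrow constraints}
\label{sec:algorithm}

An \emph{ordered pattern} is a pattern whose blocks are listed as $b_1,\dots,b_t$. Every plan determines one, by listing its blocks in increasing order of their users. An ordered pattern is specified by the map sending each step to the index of its block. So there are at most $k^k=2^{k\log k}$ of them, and they can be listed by going through all maps from $S$ to $[k]$.

Fix an ordered pattern $p=(b_1,\dots,b_t)$, a $p$-function $A_0$ and non-empty $p$-families $F_1,\dots,F_d$. A \emph{witness} consists of users $u_1<\dots<u_t$ and members $A_c\in F_c$, for $c\in[d]$, such that
\[
u_i\in A_c(b_i)\quad\text{for all }i\in[t]\text{ and }0\le c\le d.
\]
To find one, we will cut both the blocks and the families into a few light runs.

\begin{lemma}
\label{le:cut}
Let $g\ge1$ be an integer. From a sequence of non-negative reals with sum at most $\Lambda$, we can remove fewer than $g$ terms so that each remaining run of consecutive terms has sum at most $\Lambda/g$.
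\end{lemma}
\begin{proof}
Scan the sequence with a running sum. Whenever a term takes the sum above $\Lambda/g$, remove that term and reset the sum to 0. Each removal ends a segment of sum greater than $\Lambda/g$, and these segments are disjoint. So there are fewer than $g$ removals.
\end{proof}

From now on we write $\phi$ for $\phi_{\log N}$.

\begin{lemma}
\label{le:witness}
Suppose that $d$ and all $|F_c|$ are at most $N$, and that $\sum_c\lambda(F_c)\le\Lambda$. In time $2^{\cO(\phi(\Lambda))}N^{\cO(1)}$ we can find a witness or report that none exists.
\end{lemma}
\begin{proof}
Replace $\Lambda$ by $\lceil\sum_c\lambda(F_c)\rceil$. This raises $\phi(\Lambda)$ by at most 1 and ensures that $\Lambda\le N^{\cO(1)}$. Let
\[
x=2+\Lambda/\log N,\qquad g=\lceil x^{1/4}\rceil,\qquad B=\Lambda/g+g.
\]

\emph{Frames.} A \emph{frame} consists of the following three choices.
\begin{enumerate}[(F1)]
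\item Fewer than $g$ \emph{pinned} blocks, with a user $u_i$ for each pinned $b_i$. These users must increase with $i$. The pinned blocks cut the others into at most $g$ runs, some of which may be empty.
\item Fewer than $g$ \emph{pinned} families, with a member $A_c$ of each pinned $F_c$. They cut the other families into at most $g$ runs. Let $A'(b)$ be the intersection of $A_0(b)$ and the lists $A_c(b)$ of the pinned families. We require $u_i\in A'(b_i)$ for each pinned $b_i$.
\item A positive integer $w_{IJ}$ for each run $I$ of families and each run $J$ of blocks. Every row and every column of the matrix $(w_{IJ})$ must have sum at most $B$.
\end{enumerate}
We identify runs with their sets of indices. All frames can be listed in time $N^{\cO(g^2)}$. We build one network for each frame.

\emph{Variables.} A \emph{word} for the pair $(I,J)$ is an array $(L_{ci})_{c\in I,i\in J}$, where $L_{ci}$ is a list that some member of $F_c$ gives to $b_i$. Its \emph{probability} is
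\[
\prod_{c\in I}\prod_{i\in J}\rho_{F_c,b_i}(L_{ci}).
\]
These probabilities sum to 1; if $I$ or $J$ is empty, there is just the empty word. Order the words lexicographically, and give them consecutive half-open subintervals of $[0,1)$ whose lengths are their probabilities.

The network has a variable $y_{IJ}\in\{0,\dots,2^{w_{IJ}}-1\}$ for each pair $(I,J)$. A value $y$ \emph{decodes} to the word whose interval contains $y/2^{w_{IJ}}$. This word can be found one entry at a time, by subdividing the current interval, in polynomial time. A half-open interval of length at least $2^{-w}$ contains a multiple of $2^{-w}$. Therefore:
\begin{equation}
\label{eq:code}
\text{each word of probability $\ge2^{-w_{IJ}}$ is decoded from some $y$.}
\end{equation}
An assignment to all the variables decodes to a list $L_{ci}$ for every unpinned family $F_c$ and every unpinned block $b_i$.

\emph{Tests.} For a run $I$ of families, one test reads the variables $y_{IJ}$ for all $J$. It accepts if, for each $c\in I$, some $A\in F_c$ satisfies $A(b_i)=L_{ci}$ for all unpinned $b_i$ and $u_i\in A(b_i)$ for all pinned $b_i$. It is evaluated by inspecting the members of these families.

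For a run $J$ of blocks, one test reads the variables $y_{IJ}$ for all $I$. Let $u^-$ be the user of the pinned block just before $J$, or 0 if there is none. Let $u^+$ be the user of the pinned block just after $J$, or $n+1$ if there is none. The test accepts if there are increasing users $u_i$, for $i\in J$, strictly between $u^-$ and $u^+$, such that
\[
u_i\in A'(b_i)\cap\bigcap_{F_c\text{ unpinned}}L_{ci}.
\]
It is evaluated greedily, by taking the least possible user each time.

\emph{Soundness.} Suppose that an assignment passes all tests. The frame and the block tests supply users $u_1<\dots<u_t$. The frame and the family tests supply members $A_1,\dots,A_d$. We check that $u_i\in A_c(b_i)$.

If $c=0$ or $F_c$ is pinned, this follows from $u_i\in A'(b_i)$, which holds by (F2) or by a block test. If $F_c$ is unpinned and $b_i$ is pinned, it is part of a family test. If both are unpinned, then $u_i\in L_{ci}=A_c(b_i)$. So we have a witness.

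\emph{Completeness.} Suppose that a witness exists. Let $z_{ci}$ be the weight of its member $A_c\in F_c$ at $b_i$, so that $\sum_{c,i}z_{ci}\le\Lambda$. Apply Lemma~\ref{le:cut} to the sequence $(\sum_cz_{ci})_i$ and, separately, to the sequence $(\sum_iz_{ci})_c$. Pin the removed blocks and families, with their users and members from the witness. Put
\[
z_{IJ}=\sum_{c\in I}\sum_{i\in J}z_{ci},\qquad w_{IJ}=\lfloor z_{IJ}\rfloor+1.
\]
Each row and column of $(z_{IJ})$ has at most $g$ entries and sum at most $\Lambda/g$. So (F3) holds, and we have a frame.

The word $(A_c(b_i))_{c\in I,i\in J}$ has probability $2^{-z_{IJ}}\ge2^{-w_{IJ}}$. By~(\ref{eq:code}), some value of $y_{IJ}$ decodes to it. The witness shows that these values pass all tests.

\emph{Running time.} Each network has at most $2g$ tests, each of width at most $B$. Since $\log(2+2g)\ge(\log x)/4$,
\[
\phi_B(2gB)=\frac{2(\Lambda+g^2)}{\sqrt{\log(2+2g)}}\le4\phi(\Lambda)+2g^2.
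\]
By Theorem~\ref{th:contract} and Remark~\ref{rem:search}, all frames together take time $2^{\cO(\phi(\Lambda))}N^{\cO(g^2)}$. Finally, $g\le2x^{1/4}$ and $x\ge\log x\ge1$, so
\[
g^2\log N\le4\sqrt x\log N=\frac{4(2\log N+\Lambda)}{\sqrt x}\le8\log N+4\phi(\Lambda).
\]
This gives the stated bound.
\end{proof}

Algorithm~\ref{alg:main} branches on the families of large spread and passes all the others to Lemma~\ref{le:witness}.

\begin{algorithm}[tb]
\caption{Ordered Pattern Algorithm}
\label{alg:main}
\SetKwInOut{Input}{input}
\SetKwInOut{Output}{output}
\Input{WSP-CDA instance $(S,U,\cA,C)$; bounds $m$ and $r$}
\Output{Valid plan or UNSAT}
\For{each ordered pattern $p$ with at most $n$ blocks such that no $F_{c,p}$ is empty}{
  $C_p\leftarrow\{c\in C:\ \lambda(F_{c,p})>r\log m\}$\;
  \For{each $A\in\cA_p$ and each choice of a member of $F_{c,p}$ for all $c\in C_p$}{
    Let $A_0$ be the blockwise intersection of $A$ and the chosen members\;
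    Apply Lemma~\ref{le:witness} to $p$, $A_0$ and the families $F_{c,p}$ with $c\notin C_p$\;
    \If{a witness is found}{\Return{the plan assigning $u_i$ to $b_i$}\;}
  }
}
\Return{UNSAT}
\end{algorithm}

\begin{theorem}
\label{th:main}
Let $W$ be a WSP-CDA instance in which $\ell$ constraints have size between 2 and $m$, and the others have size at most~1.
\begin{enumerate}[(a)]
\item Fix an integer $r\ge1$ and $0<\eps<1$. If exactly $\ell_0$ constraints are not $r$-narrow, then $W$ can be solved deterministically in time
\[
\cO^*\bigl(m^{\ell_0+\eps(\ell-\ell_0)}\,2^{k\log k}\bigr).
\]
The degree of the hidden polynomial depends on $r$ and~$\eps$.
\item Let $\Lambda=\sum_{c\in C}\lambda(c)$. Then $W$ can be solved deterministically in time
\[
2^{k\log k}\cdot2^{\cO\left(\Lambda/\sqrt{\log(2+\Lambda/\log N)}\right)}\cdot N^{\cO(1)},
\]
where the constants do not depend on $m$, $\ell$ or $\Lambda$.
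\end{enumerate}
\end{theorem}
\begin{proof}
A plan with pattern $p$ is valid if and only if it is authorised by a member of $\cA_p$ and by a member of each $F_{c,p}$. A witness gives such a plan, since its users are distinct. Conversely, a valid plan gives a witness for its own ordered pattern and for a suitable choice in line~3. So Algorithm~\ref{alg:main} is correct, whichever sets $C_p$ it uses.

For (b), take $C_p=\emptyset$ for all $p$. There are at most $N2^{k\log k}$ calls of Lemma~\ref{le:witness}, each with total spread at most $\Lambda$.

For (a), let $K$ be the constant in the exponent of Lemma~\ref{le:witness}. Given $\eta>0$, choose $x_0>0$ with $K/\sqrt{\log(2+x_0)}\le\eta$. If $\Lambda'\ge x_0\log N$, then $K\phi(\Lambda')\le\eta\Lambda'$. Otherwise, $K\phi(\Lambda')\le Kx_0\log N$. So for all $\Lambda'\ge0$,
\begin{equation}
\label{eq:eta}
2^{K\phi(\Lambda')}\le2^{\eta\Lambda'}N^{Kx_0}.
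\end{equation}
Fix $p$ and let $\ell_p=|C_p|\le\ell_0$. Line~3 makes at most $Nm^{\ell_p}$ choices. Families with one member have spread 0, so the families outside $C_p$ have total spread at most $r(\ell-\ell_p)\log m$. By~(\ref{eq:eta}) with $\eta=\eps/r$, the time spent on $p$ is $\cO^*(m^{\ell_p+\eps(\ell-\ell_p)})$. The exponent increases with $\ell_p$, so it is at most $\ell_0+\eps(\ell-\ell_0)$. Summing over the ordered patterns proves (a).
\end{proof}

\begin{corollary}
\label{cor:main}
Fix integers $r,t\ge1$ and $\eps>0$.
\begin{enumerate}[(a)]
\item If all constraints are $r$-narrow, then $W$ can be solved in time $\cO^*(m^{\eps\ell}2^{k\log k})$.
\item If, in addition, $\ell\log m=\cO(k\log k)$, then $W$ can be solved in time $\cO^*(2^{(1+\eps)k\log k})$.
\item Suppose that $W$ has $\ell_1$ constraints on at most $t$ users each, $\ell_2$ constraints on at most $t$ steps each, and otherwise only constraints of size~1. Then $W$ can be solved in time $\cO^*((k+1)^{\eps\ell_1}n^{\eps\ell_2}2^{k\log k})$.
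\end{enumerate}
\end{corollary}
\begin{proof}
Parts (a) and (b) are the case $\ell_0=0$ of Theorem~\ref{th:main}(a), with $\eps$ rescaled. For (c), the families of Section~\ref{sec:practical} can be listed in polynomial time. Their total spread is at most $5t^2\ell_1\log(k+1)+t^2\ell_2\log n$. Apply Theorem~\ref{th:main}(b) and inequality~(\ref{eq:eta}), with $\eta=\eps/(5t^2)$.
\end{proof}

Part (c) concerns the instances of \cite[Theorem~2]{KG21}, for which the argument there gives the exponents $t\ell_1$ and $t\ell_2$. Our comparisons are with the stated bound~(\ref{eq:old}). The algorithm of~\cite{KG21} lists unordered patterns, which are fewer than ordered ones, although both counts are $2^{(1-o(1))k\log k}$.

\section{Handling wide constraints}
\label{sec:wide}

We first show that the two exponential factors in~(\ref{eq:old}) need not be multiplied when the families do not depend on the pattern. We then show why the factor $m^\ell$ is hard to reduce. In this section, only Theorem~\ref{th:dichotomy}(a) uses tensor contraction.

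\subsection{Pattern-independent families}

Call a constraint \emph{pattern-independent} if it comes with one list of authorisation functions on $S$ that represents it for every pattern. WL constraints of any scope are of this kind. The next proof adapts the reduction to triangle detection of Ne\v{s}et\v{r}il and Poljak~\cite{NP85}, with batched rectangular products as in~\cite{Wil18}.

\begin{theorem}
\label{th:mm}
Let $W$ be a WSP instance with one authorisation function, any number of UI constraints, and $\ell$ pattern-independent constraints of size at most $m$. Then $W$ can be solved deterministically within each of the time bounds
\begin{gather*}
\cO^*\bigl(2^{k\log k}+m^\ell\,2^{0.915k\log k}\bigr),\\
\cO^*\bigl(2^{1.19k\log k}+m^\ell\,2^{0.69k\log k}\bigr).
\end{gather*}
\end{theorem}
\begin{proof}
Intersect the authorisation function of $W$ with one function from each of the $\ell$ lists, in all possible ways. This gives a list $Z$ of at most $m^\ell$ functions. A plan is valid if and only if a member of $Z$ authorises it and its pattern satisfies the UI constraints.

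Given a plan, let $u$ be the least user such that more than $k/2$ steps go to users at most $u$. Let $S_1$, $S_0$ and $S_2$ be the sets of steps assigned to users below, equal to and above $u$, respectively. Then $S_0\ne\emptyset$ and $|S_1|,|S_2|\le k/2$. We try all of the at most $n3^k$ such tuples $(u,S_0,S_1,S_2)$. Each of $S_1$ and $S_2$ has at most $D=\lfloor k/2\rfloor!$ partitions, counting one partition for the empty set.

For a partition $p_1$ of $S_1$ and $A\in Z$, let $X[p_1,A]=1$ if $u\in A(S_0)$ and the blocks of $p_1$ can be given distinct users below $u$ that $A$ authorises. For a partition $p_2$ of $S_2$, let $Y[A,p_2]=1$ if its blocks can be given distinct users above $u$ that $A$ authorises. All other entries are 0. Each entry is computed by bipartite matching.

The three groups of users are disjoint. So a valid plan of the chosen shape exists if and only if, for some $p_1$ and $p_2$, the Boolean product $XY$ has a 1 at $(p_1,p_2)$ and the pattern $p_1\cup\{S_0\}\cup p_2$ satisfies the UI constraints. From such an entry we recover a plan by scanning $Z$.

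Process $Z$ in batches of $\lfloor D^{0.17}\rfloor$ functions. For one batch, filling the matrices, multiplying them and checking the patterns takes time $\cO^*(D^2)$. The total is $\cO^*(3^k(D^2+m^\ell D^{1.83}))$. With batches of $D$ functions, it is $\cO^*(3^k(D^{2.38}+m^\ell D^{1.38}))$.

By Stirling's formula, $D=\cO(k)\cdot(k/2e)^{k/2}$. Since $(2e)^{0.69}>3$, we have $3^kD^{a}=\cO^*(2^{(a/2)k\log k})$ for every fixed $a\ge1.38$. Both bounds follow.
\end{proof}

In particular, as long as $m^\ell\le2^{0.085k\log k}$, these instances are solved in time $\cO^*(2^{k\log k})$, the bound for UI constraints alone.

\subsection{Hardness of Wang--Li constraints}
\label{sec:wl}

Our lower bounds share one construction. It checks the consistency of vertex choices digit by digit, which is a standard device; see, e.g.,~\cite{JLVW25,ALSX26}.

Let $H$ be an $h$-uniform hypergraph on $v\ge2$ vertices, and let $q\ge h\ge2$. Create a step $s_i$ for each $i\in[q]$ and a step $s_I$ for each $h$-subset $I$ of $[q]$. The users authorised for $s_i$ are the pairs $(i,a)$, where $a$ is a vertex. The users authorised for $s_I$ are the pairs $(I,\psi)$, where $\psi$ is a bijection from $I$ to an edge of $H$. We say that $(i,a)$ \emph{names} $a$ for $i$, and that $(I,\psi)$ names $\psi(i)$ for each $i\in I$.

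Let $S_i=\{s_i\}\cup\{s_I:\ i\in I\}$. Then $H$ has a $q$-clique if and only if there is an authorised plan in which, for each $i$, the users of all steps in $S_i$ name the same vertex for $i$. Note that the $q$ named vertices are then distinct, because any two indices lie in a common set $I$.

Write the vertices in base $m$, with $\lceil\log_mv\rceil$ digits. For $i\in[q]$ and a position $j$, let $E(i,j)$ be the condition that the vertices named for $i$ by the users of $S_i$ have the same $j$th digit. This is a WL constraint with scope $S_i$ and with $m$ departments, one for each digit. The instance with all the constraints $E(i,j)$ is satisfiable if and only if $H$ has a $q$-clique.

\begin{theorem}
\label{th:wl}
Fix $m\ge2$ and $0<\delta<1$. Suppose that WSP with $\ell$ WL constraints, each having $m$ departments, can be solved in time $f(k)m^{(1-\delta)\ell}N^{\cO(1)}$ for some function $f$. Then, for every $h\ge2$ and every sufficiently large fixed $q$, a $q$-clique in an $h$-uniform hypergraph can be detected in time $\cO(v^{(1-\delta/2)q})$.
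\end{theorem}
\begin{proof}
Let $a\ge1$ be the degree of the polynomial in $N$. For fixed $h$ and $q$, the instance above has a constant number of steps and can be built in time $\cO(v^{h+1})$. It has $\ell=q\lceil\log_mv\rceil$ constraints, so $m^\ell\le(mv)^q$. It is therefore solved in time $\cO(v^{(1-\delta)q+a(h+1)})$. This is within the stated bound once $q\ge2a(h+1)/\delta$.
\end{proof}

Hypercliques can now be found polynomially faster than by brute force~\cite{ALPPW26,Fischer26}. However, we know of no algorithm whose saving is a fixed fraction of $q$, independent of $h$.

The same construction explains why the term $\log N$ appears in Theorem~\ref{th:main}(b). The argument follows the pattern of \cite[Theorem~1.3]{ALSX26} and~\cite{Molter26}.

\begin{proposition}
\label{pr:w1}
Let $f$ be computable, and let $\sigma\ge1$ be computable, non-decreasing and unbounded. Unless $\mathrm{FPT}=\mathrm{W[1]}$, WSP with $\ell$ constraints that are $2$-narrow and of size $m=2$ cannot be solved in time $f(k)2^{\ell/\sigma(\ell)}N^{\cO(1)}$.
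\end{proposition}
\begin{proof}
Take $h=m=2$. Replace each $E(i,j)$ by $q-1$ WL constraints with the same departments and with scopes $\{s_i,s_I\}$, where $i\in I$. These are $2$-narrow, and $\ell=q(q-1)\lceil\log v\rceil$. The instance has size $(qv)^{\cO(1)}$, and $k$ depends only on $q$.

If $\sigma(\ell)\ge q^2$, then $2^{\ell/\sigma(\ell)}\le2v$. Otherwise, $\ell$ is bounded by a computable function of $q$. In both cases, the assumed algorithm solves $q$-\textsc{Clique} in FPT time.
\end{proof}

\subsection{Classification of constraint types}

We use the model of Jonsson et al.~\cite{JLVW25} with unrestricted maps. Let $R\subseteq V^t$ be a relation over a finite set $V$ of attributes. An \emph{$R$-constraint} consists of distinct steps $s_1,\dots,s_t$ and maps $f_1,\dots,f_t:U\to V$. It requires that
\[
\bigl(f_1(\pi(s_1)),\dots,f_t(\pi(s_t))\bigr)\in R.
\]
A \emph{box} is a non-empty set of the form $V_1\times\dots\times V_t$. If $R$ is a union of $m$ boxes, then every $R$-constraint has a family of size $m$: each box gives the function with lists $f_i^{-1}(V_i)$ on the scope and $U$ elsewhere.

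Fix $m$, and let $\Gamma$ be a possibly infinite set of relations, each a union of at most $m$ boxes. An instance of WSP$(\Gamma)$ has one authorisation function, any UI constraints, and $\ell$ constraints with relations from $\Gamma$. Each relation is given by its boxes.

A coordinate $i$ of $R$ is \emph{essential} if $R$ is not the product of its projection on $i$ and its projection on the other coordinates. The \emph{essential arity} of $R$ is the number of essential coordinates. For finite languages and without UI constraints, the problem is polynomial if no coordinate is essential, and W[1]-hard otherwise \cite[Theorem~4.4]{JLVW25}. We will see that the dependence on $\ell$ has a different threshold.

Number the boxes of $R$. For a coordinate $i$ and $a\in V$, let $X_i(a)\subseteq[m]$ be the set of boxes whose $i$th factor contains $a$. A tuple $x$ lies in $R$ if and only if $\bigcap_iX_i(x_i)\ne\emptyset$. The next lemma shows that a relation of large essential arity can send one bit to many coordinates.

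\begin{lemma}
\label{le:broadcast}
Let $R$ be a union of at most $m$ boxes with essential arity at least $2^{2^m}(K+m)$. Then there are $x,y\in R$ and a set $E$ of $K$ coordinates with the following property. No tuple of $R$ agrees with $x$ everywhere outside $E$ and with $y$ somewhere in $E$.
\end{lemma}
\begin{proof}
Call $\{X_i(a):\ a\in V\}$ the \emph{type} of coordinate $i$. There are at most $2^{2^m}$ types. So some set $E_0$ of $K+m$ essential coordinates has a common type. Pick $i_0\in E_0$.

As $i_0$ is essential, there are $x',y'\in R$ such that changing the $i_0$th entry of $x'$ to $y'_{i_0}$ gives a tuple outside $R$. Thus
\[
X_{i_0}(y'_{i_0})\cap\bigcap_{i\ne i_0}X_i(x'_i)=\emptyset.
\]
For each element of $X_{i_0}(y'_{i_0})$, choose a coordinate $i\ne i_0$ whose set $X_i(x'_i)$ omits it. The chosen coordinates form a set $Q$ with $|Q|\le m$ and
\begin{equation}
\label{eq:empty}
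X_{i_0}(y'_{i_0})\cap\bigcap_{i\in Q}X_i(x'_i)=\emptyset.
\end{equation}
Let $E$ consist of $K$ elements of $E_0\setminus Q$. Outside $E$, let $x$ and $y$ agree with $x'$ and $y'$, respectively. For $i\in E$, use the common type to choose $x_i$ and $y_i$ with
\[
X_i(x_i)=X_{i_0}(x'_{i_0}),\qquad X_i(y_i)=X_{i_0}(y'_{i_0}).
\]
Every box containing $x'$ contains $x$, and every box containing $y'$ contains $y$. So $x,y\in R$. A tuple that agrees with $x$ outside $E$ agrees with $x'$ on $Q$. If it also agrees with $y$ somewhere in $E$, then by~(\ref{eq:empty}) no box contains it.
\end{proof}

\begin{theorem}
\label{th:dichotomy}
Fix $m\ge2$, and let every relation in $\Gamma$ be a union of at most $m$ boxes.
\begin{enumerate}[(a)]
\item If the essential arities in $\Gamma$ are bounded, then for every $\eps>0$, WSP$(\Gamma)$ can be solved in time $\cO^*(2^{\eps\ell}2^{k\log k})$.
\item Suppose that they are unbounded, and that WSP$(\Gamma)$ can be solved in time $f(k)2^{\beta\ell}N^{\cO(1)}$ for some function $f$ and some $\beta>0$. Then $q$-\textsc{Clique} can be solved in time $\cO(v^{3\beta q})$ for every sufficiently large fixed $q$.
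\end{enumerate}
Assume that, for some $\gamma>0$ and infinitely many $q$, $q$-\textsc{Clique} cannot be solved in time $\cO(v^{\gamma q})$. Then the conclusion of (a) holds if and only if the essential arities in $\Gamma$ are bounded.
\end{theorem}
\begin{proof}
(a) Let $r\ge1$ bound the essential arities. We first find the essential coordinates of each relation in the input. Coordinate $i$ is essential if and only if some non-empty set $X_i(a)$ is disjoint from some non-empty intersection $\bigcap_{j\ne i}X_j(x_j)$. There are at most $2^m$ such intersections. They can be listed in polynomial time by processing the coordinates one by one.

For each inessential coordinate $i$ in turn, replace the $i$th factor of every box by the projection of $R$ on $i$. The enlarged boxes still lie in $R$, so their union is still $R$. Afterwards the boxes agree outside at most $r$ coordinates. By Proposition~\ref{pr:spread}(a), all the constraints are $r$-narrow. Apply Corollary~\ref{cor:main}(a) with $\eps/\log m$ in place of $\eps$.

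(b) Fix $q$. Choose $R\in\Gamma$ to which Lemma~\ref{le:broadcast} applies with $K=q-1$, and let $t>K$ be its arity. Take the construction of Section~\ref{sec:wl} for a graph, with binary digits. For each $i$, add $t-K-1$ copies of $s_i$ with the same authorised users. Add UI constraints requiring every copy to have the same user as $s_i$.

Replace each $E(i,j)$ by two $R$-constraints, one for each $\tau\in\{0,1\}$. In both, the $K$ steps of $S_i\setminus\{s_i\}$ occupy the coordinates in $E$, while $s_i$ and its copies occupy the others. The map at coordinate $c$ sends a user to $x_c$ if the user names for $i$ a vertex whose $j$th digit is $\tau$. It sends every other user to $y_c$.

Consider an authorised plan that satisfies the UI constraints. If $E(i,j)$ holds, then the two new constraints see the tuples $x$ and $y$, and both are satisfied. If $E(i,j)$ fails, let $\tau$ be the $j$th digit of the vertex named by the user of $s_i$. The constraint for $\tau$ sees a tuple that agrees with $x$ outside $E$ and with $y$ somewhere in $E$. By Lemma~\ref{le:broadcast}, it is violated. So the instance is satisfiable if and only if the graph has a $q$-clique.

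Here $k$ depends only on $q$ and $\Gamma$, the instance can be built in time $\cO(v^3)$, and $\ell=2q\lceil\log v\rceil$. If $a\ge1$ is the degree of the polynomial in $N$, we solve the instance in time $\cO(v^{2\beta q+3a})$. This is $\cO(v^{3\beta q})$ for $q\ge3a/\beta$.

The last statement follows from (a) and from (b) with $\beta=\gamma/3$.
\end{proof}

\section{Conclusions}

The branching factor counts the alternatives that a constraint offers, whereas spread measures how much the steps need to know about the chosen one. For narrow constraints, the factor $m^\ell$ in the bound of Karapetyan and Gutin can be replaced by $m^{\eps\ell}$ for every fixed $\eps>0$. For constraint types with boundedly many boxes, this is possible exactly when the essential arity is bounded, under the stated assumption on cliques. For pattern-independent constraints, even wide ones, $m^\ell$ need only be multiplied by a smaller power of $2^{k\log k}$.

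These results are asymptotic. The algorithms inherit large constants from tensor contraction and fast matrix multiplication, and we make no claim about their practical performance.

Two questions remain open. Can Theorem~\ref{th:dichotomy} be extended to constraint types with unboundedly many boxes? And can the instances of Theorem~\ref{th:mm} be solved in time $\cO^*((m^\ell+2^{k\log k})^{1+\eps})$ for every $\eps>0$?

\end{document}
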